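\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\def\HH{\mathcal H}
\def\PP{\mathcal P}
\def\NN{\mathcal N}
\def\xx{\mathbf{x}}
\def\zz{\mathbf{z}}
\newcommand{\la}{\lambda}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Prob}{\operatorname{Prob}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\allowdisplaybreaks

\begin{document}
\title{A short proof of the optimal rates for regularized learning under general source condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rastogi and Sampath on the minimax rates of spectral regularization for vector-valued regression, under a general source condition and polynomial eigenvalue decay. The upper rates follow from a scalar inequality applied to one eigenvector at a time. The lower rates follow, in both norms at once, from the Cauchy--Schwarz inequality on a hypercube. Beyond basic Hilbert space theory, the only result we quote is Bernstein's inequality.
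\end{abstract}

\section{Introduction}
A regularized learning algorithm estimates a target function in a reproducing kernel Hilbert space (RKHS) from $m$ random examples. Its accuracy depends on the smoothness of the target, described by an index function $\phi$, and on the decay $n^{-b}$ of the eigenvalues of the integral operator. Caponnetto and De Vito \cite{CD} found the optimal rates of Tikhonov regularization for $\phi(t)=t^r$. Bauer et al.\ \cite{BPR} treated general schemes and general source conditions without using the eigenvalue decay. Rastogi and Sampath \cite{RS} combined the two settings. Their main theorem says that, if $\la$ solves $\la^{\frac12+\frac1{2b}}\phi(\la)=m^{-1/2}$, then a scheme of sufficient qualification has error of order $\phi(\la)$ in the RKHS norm and $\sqrt\la\,\phi(\la)$ in the $L^2$ norm, and that for finite-dimensional outputs no algorithm does better. This is the content of Theorems 3.3, 3.4, 3.7, 3.8, 3.10 and 3.12 of \cite{RS}.

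For general schemes, the proof in \cite{RS} writes $\phi$ as the product of an operator monotone and a Lipschitz function, and quotes a perturbation theorem for each factor. The simplest later proof of the upper rates known to us is that of Gupta and Sivananthan \cite{GS}, for scalar outputs. They remove the factorization by bounding the residual of the scheme by a power of the resolvent. They handle the integer part of this power by a telescoping identity, and the fractional part by the Cordes inequality and a Neumann series. For the noise term and the lower rates they refer to \cite{RS}. There the lower rates require a packing lemma, a Kullback--Leibler estimate and a Fano-type inequality, with a separate construction for each norm.

We keep the idea from \cite{GS} of bounding the residual by a power function, but need none of the tools just listed. Proposition \ref{key} handles all real powers at once, using only $1-s^q\le\max(q,1)(1-s)$. The resulting error bound holds for every sample size and includes Tikhonov regularization. It also gives the finite-sample bounds of \cite{RS}, with different constants. For the lower rates we average over a whole hypercube and compute one second moment exactly. The origins of the individual ideas are recorded in Remarks \ref{rel1} and \ref{rel2}.

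Section 2 fixes the setting. Section 3 proves the upper rates and then the lower rates.

\section{The learning problem: Setting and assumptions}
Let $X$ be a locally compact second countable Hausdorff space and $Y$ a real Hilbert space. The sample $\zz=((x_i,y_i))_{i=1}^m$ is drawn i.i.d.\ from a probability measure $\rho$ on $X\times Y$, with marginal $\rho_X$ and regression function $f_\rho(x)=\int_Yy\,d\rho(y|x)$. We write $s\vee t=\max(s,t)$.

\subsection{The hypothesis space and the priors}
Let $\HH$ be a separable RKHS of functions $X\to Y$, so that $f(x)=K_x^*f$ for operators $K_x:Y\to\HH$. As in \cite{RS}, we assume that $(x,t)\mapsto\langle K_tv,K_xw\rangle_\HH$ is measurable for all $v,w\in Y$, and that $\kappa^2:=\sup_x\Tr(K_x^*K_x)<\infty$. The integral operator on $\HH$ and its empirical version are
$$T=\int_XK_xK_x^*\,d\rho_X(x),\qquad T_\xx=\frac1m\sum_{i=1}^mK_{x_i}K_{x_i}^*.$$
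They are denoted $L_K$ and $S_\xx^*S_\xx$ in \cite{RS}. Both are positive and have trace at most $\kappa^2$. The $L^2(\rho_X)$ norm of $f\in\HH$ is $\|f\|_\rho=\|T^{1/2}f\|_\HH\le\kappa\|f\|_\HH$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

An \emph{index function} is a continuous nondecreasing function $\phi$ on $[0,\kappa^2]$ which vanishes exactly at $0$. Fix $R,M,\Sigma>0$. The class $\PP_\phi$ consists of the measures $\rho$ with the following properties.
\begin{enumerate}[(i)]
\item $\int\|y\|_Y^2\,d\rho<\infty$, and the risk $\int\|f(x)-y\|_Y^2\,d\rho$ has a minimizer $f_\HH$ over $\HH$.
\item $f_\HH\in\Omega_{\phi,R}:=\{\phi(T)v:\|v\|_\HH\le R\}$.
\item For almost every $x$,
\begin{equation}\label{noise}
\int_Y\Big(e^{\|y-f_\HH(x)\|_Y/M}-\frac{\|y-f_\HH(x)\|_Y}{M}-1\Big)d\rho(y|x)\le\frac{\Sigma^2}{2M^2}.
\end{equation}
\end{enumerate}
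Given $\alpha,\beta>0$ and $b>1$, the subclass $\PP_{\phi,b}$ is defined by requiring that the nonzero eigenvalues $t_n$ of $T$ satisfy
\begin{equation}\label{decay}
\alpha n^{-b}\le t_n\le\beta n^{-b}\qquad(n\ge1).
\end{equation}
The effective dimension $\NN(\la)=\Tr((T+\la)^{-1}T)$ is always at most $\kappa^2/\la$. Under (\ref{decay}),
\begin{equation}\label{effdim}
\NN(\la)\le\int_0^\infty\min\Big(1,\frac{\beta}{\la s^b}\Big)ds=\frac b{b-1}\Big(\frac\beta\la\Big)^{1/b}.
\end{equation}

\subsection{Regularization schemes}
\begin{defi}
A family of Borel functions $g_\la$ on $[0,\kappa^2]$, $0<\la\le\kappa^2$, is a regularization with qualification $p$ if there are constants $B,D,\gamma,\gamma_p$ such that, with $r_\la(t)=1-tg_\la(t)$,
$$|tg_\la(t)|\le D,\qquad|g_\la(t)|\le B/\la,\qquad|r_\la(t)|\le\gamma,\qquad|r_\la(t)|t^p\le\gamma_p\la^p$$
for $0<t\le\kappa^2$. We say that $p$ covers $\phi$ if $t^p/\phi(t)$ is nondecreasing.
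\end{defi}
The corresponding estimator is
$$f_{\zz,\la}=g_\la(T_\xx)\,\frac1m\sum_{i=1}^mK_{x_i}y_i.$$
Each $K_{x_i}y_i$ is orthogonal to $\ker T_\xx$, so we may set $g_\la(0)=0$. Letting $t\to0$ shows that $\gamma\ge1=r_\la(0)$. Hence, with $c_g=\gamma\vee\gamma_p$,
\begin{equation}\label{filter}
(t+\la)|g_\la(t)|\le B+D,\qquad|r_\la(t)|\le c_g\Big(\frac{\la}{t\vee\la}\Big)^p\qquad(0\le t\le\kappa^2).
\end{equation}
Tikhonov regularization is the case $g_\la(t)=(t+\la)^{-1}$, where $p=B=D=c_g=1$.

\section{Convergence analysis}
\subsection{Upper rates for Tikhonov and general regularization}
We begin with the deterministic estimate which controls the bias.

\begin{prop}\label{key}
Let $q\ge0$ cover $\phi$, let $0<\la\le\kappa^2$, and put
$$h_q(t)=\Big(\frac\la{t\vee\la}\Big)^q,\qquad w(t)=\frac{\phi(t)}{t\vee\la}.$$
Then for every sample and every $f\in\Omega_{\phi,R}$,
$$\|h_q(T_\xx)f\|_\HH\le R\phi(\la)+(q\vee1)R\,\|(T_\xx-T)w(T)\|_2.$$
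\end{prop}
\begin{proof}
For $\la\le u\le u'$ we have $0\le h_q(u)-h_q(u')\le1-(u/u')^q\le(q\vee1)(u'-u)/u'$. Applied to the two numbers $s\vee\la$ and $t\vee\la$, this gives
$$|h_q(s)-h_q(t)|\le\frac{q\vee1}{t\vee\la}\,|s-t|\qquad(s,t\ge0).$$
Suppose $Te=te$. By the spectral theorem for $T_\xx$, with $t$ held fixed,
$$\|(h_q(T_\xx)-h_q(T))e\|_\HH=\|(h_q(T_\xx)-h_q(t))e\|_\HH\le\frac{q\vee1}{t\vee\la}\|(T_\xx-t)e\|_\HH,$$
and $(T_\xx-t)e=(T_\xx-T)e$. Now write $f=\phi(T)v$ with $\|v\|_\HH\le R$, and expand $v=\sum_iv_ie_i$ in an orthonormal eigenbasis of $T$. The triangle and Cauchy--Schwarz inequalities give
\begin{align*}
\|(h_q(T_\xx)-h_q(T))f\|_\HH&\le(q\vee1)\sum_i|v_i|\,\|(T_\xx-T)w(T)e_i\|_\HH\\
&\le(q\vee1)R\,\|(T_\xx-T)w(T)\|_2.
\end{align*}
Finally $h_q(t)\phi(t)\le\phi(\la)$, by monotonicity for $t\le\la$ and by covering for $t\ge\la$. So $\|h_q(T)f\|_\HH\le R\phi(\la)$.
\end{proof}

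The sampling errors are bounded by Bernstein's inequality for Hilbert spaces, due to Pinelis and Sakhanenko \cite{PS}. We use the form given in \cite[Proposition 2]{CD}.

\begin{prop}\label{bern}
Let $\zeta_1,\dots,\zeta_m$ be independent copies of a random variable $\zeta$ in a real separable Hilbert space. Suppose $E\|\zeta-E\zeta\|^n\le\frac12n!S^2Q^{n-2}$ for all $n\ge2$. Then for $0<\eta<1$, with probability at least $1-\eta$,
$$\Big\|\frac1m\sum_{i=1}^m\zeta_i-E\zeta\Big\|\le2\Big(\frac Qm+\frac S{\sqrt m}\Big)\log\frac2\eta.$$
\end{prop}
Since $2^{n-2}\le n!/2$, the hypothesis holds whenever $\|\zeta\|\le Q$ and $E\|\zeta\|^2\le S^2$.

Put $A=T+\la$, $A_\xx=T_\xx+\la$ and $\xi=\frac1m\sum_iK_{x_i}(y_i-f_\HH(x_i))$. For $0<\eta<1$ define
\begin{gather*}
\varepsilon=2\bigg(\frac{\kappa M}{m\la}+\Sigma\sqrt{\frac{\NN(\la)}{m\la}}\bigg)\log\frac6\eta,\qquad
\delta=2\bigg(\frac{\kappa^2}{m\la}+\kappa\sqrt{\frac{\NN(\la)}{m\la}}\bigg)\log\frac6\eta,\\
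\delta_0=\frac{4\kappa^2}{\sqrt m}\log\frac6\eta.
\end{gather*}

\begin{prop}\label{conc}
For $\rho\in\PP_\phi$, with probability at least $1-\eta$,
\begin{equation}\label{event}
\|A^{-1/2}\xi\|_\HH\le\sqrt\la\,\varepsilon,\qquad\|(T_\xx-T)A^{-1/2}\|_2\le\sqrt\la\,\delta,\qquad\|T_\xx-T\|_2\le\delta_0.
\end{equation}
\end{prop}
\begin{proof}
The function $k(x)=\|A^{-1/2}K_x\|_2$ satisfies $k\le\kappa/\sqrt\la$ and $Ek^2=\NN(\la)$. We apply Proposition \ref{bern} three times, with $\eta/3$ in place of $\eta$.

The variable $A^{-1/2}K_x(y-f_\HH(x))$ has mean zero because $f_\HH$ minimizes the risk. Its norm is at most $k(x)\|y-f_\HH(x)\|_Y$. Expanding the exponential in (\ref{noise}) gives $E(\|y-f_\HH(x)\|_Y^n\mid x)\le\frac12n!\Sigma^2M^{n-2}$. So we may take $Q=\kappa M/\sqrt\la$ and $S^2=\Sigma^2\NN(\la)$.

The variable $K_xK_x^*A^{-1/2}$ has Hilbert--Schmidt norm at most $\kappa k(x)$, so we may take $Q=\kappa^2/\sqrt\la$ and $S^2=\kappa^2\NN(\la)$. For $K_xK_x^*$ we take $Q=S=\kappa^2$.
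\end{proof}

\begin{thm}\label{bound}
Let $\rho\in\PP_\phi$, $m\ge1$, $0<\la\le\kappa^2$ and $0<\eta<1$. Suppose that the qualification $p$ covers $\phi$, and put
$$J=R\phi(\la)+(p\vee1)R\min\big\{\sqrt2\,\phi(\kappa^2)\,\delta,\ \|w\|_\infty\,\delta_0\big\}.$$
With probability at least $1-\eta$,
\begin{align}
\|f_{\zz,\la}-f_\HH\|_\HH&\le(B+D)(1+\delta)\,\varepsilon+c_gJ,\label{bH}\\
\|f_{\zz,\la}-f_\HH\|_\rho&\le(B+D)(1+\delta)^2\sqrt\la\,\varepsilon+\kappa c_gJ.\label{bL1}
\end{align}
If $p$ covers $\sqrt t\,\phi(t)$, then on the same event
\begin{equation}\label{bL2}
\|f_{\zz,\la}-f_\HH\|_\rho\le(1+\delta)\sqrt\la\,\big\{(B+D)(1+\delta)\,\varepsilon+\sqrt2\,c_gJ\big\}.
\end{equation}
\end{thm}
\begin{proof}
We work on the event (\ref{event}). For $u\in\HH$ let $a=\|A^{1/2}u\|_\HH$ and $a_\xx=\|A_\xx^{1/2}u\|_\HH$. Since $\sqrt\la\|u\|_\HH\le a_\xx$,
$$a^2=a_\xx^2+\langle(T-T_\xx)u,u\rangle_\HH\le a_\xx^2+\delta\,a\,a_\xx,$$
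so $a\le(1+\delta)a_\xx$. Thus $A^{1/2}A_\xx^{-1/2}$ and its adjoint have norm at most $1+\delta$, and
\begin{equation}\label{compare}
\|u\|_\rho\le(1+\delta)\|A_\xx^{1/2}u\|_\HH,\qquad\|A_\xx^{-1/2}\xi\|_\HH\le(1+\delta)\sqrt\la\,\varepsilon.
\end{equation}

We have $f_{\zz,\la}-f_\HH=u_1-u_2$, where $u_1=g_\la(T_\xx)\xi$ and $u_2=r_\la(T_\xx)f_\HH$. By (\ref{filter}) and (\ref{compare}),
$$\sqrt\la\,\|u_1\|_\HH\le\|A_\xx^{1/2}u_1\|_\HH\le(B+D)(1+\delta)\sqrt\la\,\varepsilon.$$
For $u_2$, note that $\sqrt{t+\la}\,w(t)\le\phi(\kappa^2)\sqrt{2/\la}$. By (\ref{event}), $\|(T_\xx-T)w(T)\|_2$ is therefore at most the minimum in the definition of $J$. By (\ref{filter}), $|r_\la|\le c_gh_p$ and $\sqrt{t+\la}\,|r_\la(t)|\le\sqrt{2\la}\,c_gh_{p-1/2}(t)$. So Proposition \ref{key} gives
$$\|u_2\|_\HH\le c_gJ,\qquad\text{and}\qquad\|A_\xx^{1/2}u_2\|_\HH\le\sqrt{2\la}\,c_gJ\quad\text{if $p$ covers $\sqrt t\,\phi(t)$}.$$
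Adding the bounds for $u_1$ and $u_2$ gives (\ref{bH}) and, by (\ref{compare}), also (\ref{bL2}). For (\ref{bL1}), use (\ref{compare}) for $u_1$ and $\|u_2\|_\rho\le\kappa\|u_2\|_\HH$.
\end{proof}

\begin{rem}\label{recover}
All upper bounds in \cite{RS} assume
\begin{equation}\label{size}
\sqrt m\,\la\ge8\kappa^2\log(4/\eta).
\end{equation}
As $\NN(\la)\le\kappa^2/\la$ and $\log(6/\eta)\le2\log(4/\eta)$, this implies $\delta\le\delta_0/\la\le1$. For Tikhonov regularization, \cite{RS} assumes that $t/\phi(t)$ is nondecreasing, which gives $\|w\|_\infty\le\phi(\la)/\la$. For general schemes it assumes $\phi=\phi_1\phi_2$, where $\phi_1\le\mu$ is operator monotone and $\phi_2$ is $1$-Lipschitz with $\phi_2(0)=0$. We need only the consequence $\phi(t)\le\mu t$, which gives $\|w\|_\infty\le\mu$. In the two cases, respectively,
\begin{equation}\label{Jcases}
J\le(1+(p\vee1))R\phi(\la)\qquad\text{and}\qquad J\le R\phi(\la)+(p\vee1)\frac{4R\mu\kappa^2}{\sqrt m}\log\frac6\eta.
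\end{equation}
Hence Theorem \ref{bound} gives Theorems 3.1, 3.2, 3.5 and 3.6 of \cite{RS} term by term, up to factors which depend only on the regularization scheme.
\end{rem}

We now choose the parameter. The functions $\Psi(t)=t^{\frac12+\frac1{2b}}\phi(t)$ and $\Theta(t)=t^{\frac1{2b}}\phi(t)$ are continuous and strictly increasing. We take $m$ large enough for $m^{-1/2}$ to lie in the range of the function being inverted. Below, $C$ denotes constants independent of $m$, $\eta$ and $\rho\in\PP_{\phi,b}$.

\begin{thm}\label{upper}
Let $\rho\in\PP_{\phi,b}$ and $\la=\Psi^{-1}(m^{-1/2})$. Suppose $\delta\le1$. This holds under (\ref{size}), and it also holds for all $m\ge m_0(\eta)$, where $m_0(\eta)$ does not depend on $\rho$.
\begin{enumerate}[(i)]
\item If $p$ covers $\phi$, then $\|f_{\zz,\la}-f_\HH\|_\HH\le C\phi(\la)\log(4/\eta)$ with probability at least $1-\eta$. Moreover,
$$\lim_{\tau\to\infty}\limsup_{m\to\infty}\sup_{\rho\in\PP_{\phi,b}}\Prob_\zz\big\{\|f_{\zz,\la}-f_\HH\|_\HH>\tau\phi(\la)\big\}=0.$$
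\item If $p$ covers $\sqrt t\,\phi(t)$, then $\|f_{\zz,\la}-f_\HH\|_\rho\le C\sqrt\la\,\phi(\la)\log(4/\eta)$ with probability at least $1-\eta$. Moreover,
$$\lim_{\tau\to\infty}\limsup_{m\to\infty}\sup_{\rho\in\PP_{\phi,b}}\Prob_\zz\big\{\|f_{\zz,\la}-f_\HH\|_\rho>\tau\sqrt\la\,\phi(\la)\big\}=0.$$
\end{enumerate}
\end{thm}
\begin{proof}
The choice of $\la$ means that
\begin{equation}\label{balance}
\frac1{m\la}=\la^{1/b}\phi(\la)^2.
\end{equation}
So $1/(m\la)\le C\phi(\la)$ and, by (\ref{effdim}), $\NN(\la)/(m\la)\le C\phi(\la)^2$. Each of $\varepsilon$, $\delta$ and $J$ is therefore at most $C\phi(\la)\log(4/\eta)$. In particular $\delta\to0$ as $m\to\infty$, uniformly in $\rho$. The two bounds now follow from (\ref{bH}) and (\ref{bL2}). Taking $\eta=4e^{-\tau/C}$ gives the limits.
\end{proof}

When $p$ covers only $\phi$, a second parameter choice is used in \cite{RS} for the $L^2$ norm. We obtain it under the same hypothesis (\ref{size}).

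\begin{corollary}\label{theta}
Let $\rho\in\PP_{\phi,b}$ and $\la=\Theta^{-1}(m^{-1/2})$, and let $p$ cover $\phi$. Suppose that $t/\phi(t)$ is nondecreasing or that $\phi(t)\le\mu t$. Under (\ref{size}), with probability at least $1-\eta$,
$$\|f_{\zz,\la}-f_\HH\|_\rho\le C\phi(\la)\log(4/\eta).$$
If for each $\eta$ condition (\ref{size}) holds for all large $m$, then the limit in Theorem \ref{upper}(i) holds for this $\la$ with $\|\cdot\|_\rho$ in place of $\|\cdot\|_\HH$.
\end{corollary}
\begin{proof}
Here $m^{-1/2}\le\kappa^{1/b}\phi(\la)$ and $\NN(\la)/m\le C\phi(\la)^2$, while (\ref{size}) gives $\kappa/(m\sqrt\la)\le m^{-1/2}$. With (\ref{Jcases}), this bounds $\sqrt\la\,\varepsilon$ and $J$ by $C\phi(\la)\log(4/\eta)$. Apply (\ref{bL1}), and take $\eta=4e^{-\tau/C}$ for the limit.
\end{proof}

\begin{rem}[Related work]\label{rel1}
That operator monotonicity is unnecessary for these rates is a result of \cite{GS}. Two ideas used above also appear there: bounding $r_\la$ by a power function, and allowing the perturbation of that function to be as large as the noise term. The weaker covering condition of \cite{GS}, namely $c\,t^q/\phi(t)\le s^q/\phi(s)$ for $t\le s$, suffices here as well. It only changes $\phi(\la)$ to $\phi(\la)/c$ in the last step of Proposition \ref{key}.

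The eigenvector computation is a weighted form of the classical proof that Lipschitz functions are Lipschitz in the Hilbert--Schmidt norm; see \cite{Kit}. In \cite{RS} that fact is applied to a factor of $\phi$. We apply the computation to $h_q$ and retain the weight $1/(t\vee\la)$, which brings in the effective dimension. The related Schur multipliers are used to bound the bias of spectral filters in \cite{KFBLW}. A comparison of $A$ and $A_\xx$ without a sample size condition was obtained in \cite{GLZ} from a second order resolvent decomposition.
\end{rem}

\subsection{Lower rates for arbitrary learning algorithms}
As in \cite{RS}, we now assume $\dim Y=d<\infty$ and fix a probability measure $\nu$ on $X$ whose operator $T$ satisfies (\ref{decay}). A learning algorithm is any measurable map $\zz\mapsto f_\zz\in\HH$. The index function $\phi$ and the constants $R,M,\Sigma>0$ are arbitrary.

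\begin{thm}\label{lower}
Let $\la=\Psi^{-1}(m^{-1/2})$. There are $\tau_0>0$ and $m_1$ with the following property. For every $m\ge m_1$ and every learning algorithm, there is $\rho\in\PP_{\phi,b}$ with $\rho_X=\nu$ and $f_\rho=f_\HH$ such that, with probability at least $1-\exp(-\frac1{32}(\alpha/\la)^{1/b})$, both
$$\|f_\zz-f_\rho\|_\HH>\tau_0\,\phi(\la)\qquad\text{and}\qquad\|f_\zz-f_\rho\|_\rho>\tau_0\sqrt\la\,\phi(\la).$$
In particular, for every $0<\tau\le\tau_0$,
\begin{align*}
\lim_{m\to\infty}\inf_{f_\zz}\sup_{\rho\in\PP_{\phi,b}}\Prob_\zz\big\{\|f_\zz-f_\HH\|_\HH>\tau\phi(\la)\big\}&=1,\\
\lim_{m\to\infty}\inf_{f_\zz}\sup_{\rho\in\PP_{\phi,b}}\Prob_\zz\big\{\|f_\zz-f_\HH\|_\rho>\tau\sqrt\la\,\phi(\la)\big\}&=1.
\end{align*}
\end{thm}
\begin{proof}
Put
$$L=\frac{\min(M,\Sigma)}3,\qquad c_0=\frac{4^{b+2}\beta}{\alpha^{1+1/b}},\qquad\tau_0=\min\Big(\frac R2,\frac L{\sqrt{8dc_0}}\Big),$$
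and $\ell=\lfloor\frac12(\alpha/\la)^{1/b}\rfloor$. Since $\la\to0$, we can choose $m_1$ so that $\ell\ge1$ and $2\kappa\tau_0\phi(\la)\le L/d$ for $m\ge m_1$. Then $\ell\ge\frac14(\alpha/\la)^{1/b}$. Throughout the proof $n$ runs over $\ell<n\le2\ell$. For these $n$, (\ref{decay}) gives $\la\le t_n\le4^b\beta\la/\alpha$.

\emph{The functions.} Let $e_n$ be orthonormal in $\HH$ with $Te_n=t_ne_n$. For $\sigma\in\{-1,1\}^\ell$ define
$$f_\sigma=a\sum_n\sigma_ne_n,\qquad a=\frac{2\tau_0\phi(\la)}{\sqrt\ell}.$$
Then $f_\sigma\in\Omega_{\phi,R}$, because $\sum_na^2/\phi(t_n)^2\le4\tau_0^2\le R^2$. Also $\|f_\sigma(x)\|_Y\le\kappa\|f_\sigma\|_\HH\le L/d$. By (\ref{balance}),
\begin{equation}\label{energy}
m\|f_\sigma\|_{L^2(\nu)}^2=ma^2\sum_nt_n\le\frac{4^{b+1}\beta}\alpha\,\tau_0^2\la^{-1/b}\le c_0\tau_0^2\ell\le\frac{L^2\ell}{8d}.
\end{equation}

\emph{The measures.} Let $\pi$ be the uniform distribution on the $2d$ points $\pm Lv_j$, where $(v_j)$ is an orthonormal basis of $Y$. It has mean zero and covariance $(L^2/d)I$. Put $\rho_0=\nu\otimes\pi$ and
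$$d\rho_\sigma(x,y)=\Big(1+\frac d{L^2}\langle f_\sigma(x),y\rangle_Y\Big)\,d\rho_0(x,y).$$
The density is nonnegative, and $\rho_\sigma$ is a probability measure with marginal $\nu$ and regression function $f_\sigma$. Since $\|y-f_\sigma(x)\|_Y\le2L$ and $e^s-s-1\le s^2$ on $[0,1]$, the left side of (\ref{noise}) is at most $4L^2/M^2\le\Sigma^2/(2M^2)$. Hence $\rho_\sigma\in\PP_{\phi,b}$. By independence and (\ref{energy}), the density $W_\sigma$ of $\rho_\sigma^m$ with respect to $\rho_0^m$ satisfies
\begin{equation}\label{second}
\int W_\sigma^2\,d\rho_0^m=\Big(1+\frac d{L^2}\|f_\sigma\|_{L^2(\nu)}^2\Big)^m\le e^{\ell/8}.
\end{equation}

\emph{The average.} Let $s_n=\langle f_\zz,e_n\rangle_\HH/a$ and $G_\sigma=\{\zz:\sum_n(s_n-\sigma_n)^2\le\ell/4\}$. Outside $G_\sigma$ we have
$$\|f_\zz-f_\sigma\|_\HH^2>\frac{a^2\ell}4=\tau_0^2\phi(\la)^2\qquad\text{and}\qquad\|f_\zz-f_\sigma\|_{L^2(\nu)}^2>\la\tau_0^2\phi(\la)^2,$$
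the latter because $t_n\ge\la$. So it suffices to find $\sigma$ with $\rho_\sigma^m(G_\sigma)\le e^{-\ell/8}$. Let $E_\sigma$ denote the uniform average over $\sigma$. For fixed $\zz$, Markov's inequality and $\cosh s\le e^{s^2/2}$ give
$$E_\sigma\mathbf 1_{G_\sigma}(\zz)\le e^{\ell/8}\prod_nE_\sigma e^{-(s_n-\sigma_n)^2/2}=e^{\ell/8}\prod_ne^{-(1+s_n^2)/2}\cosh s_n\le e^{-3\ell/8}.$$
By the Cauchy--Schwarz inequality in $(\sigma,\zz)$ and (\ref{second}),
$$E_\sigma\,\rho_\sigma^m(G_\sigma)=E_\sigma\int\mathbf 1_{G_\sigma}W_\sigma\,d\rho_0^m\le\big(e^{-3\ell/8}\,e^{\ell/8}\big)^{1/2}=e^{-\ell/8}.$$
Hence some $\sigma$ has the required property.
\end{proof}

Theorems \ref{upper} and \ref{lower} give the same rates, so the choice $\la=\Psi^{-1}(m^{-1/2})$ is minimax optimal in both norms. For H\"older source conditions this reads as follows.

\begin{corollary}
Let $\phi(t)=t^r$ with $r>0$, and $\la=m^{-\frac b{2br+b+1}}$. Over $\PP_{\phi,b}$, the estimator $f_{\zz,\la}$ attains the rate $m^{-\frac{br}{2br+b+1}}$ in the RKHS norm if $r\le p$, and the rate $m^{-\frac{2br+b}{4br+2b+2}}$ in the $L^2$ norm if $r\le p-\frac12$. If $\dim Y<\infty$, no algorithm improves on either rate.
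\end{corollary}

\begin{rem}[Related work]\label{rel2}
The measures supported on $2d$ outputs are a rescaling of those in \cite{CD,RS}. Using the block $\ell<n\le2\ell$ of eigenvectors for several norms follows \cite{BM}. Bounding the probability of success by a small-ball probability and a moment of the likelihood ratio is a known general method; see \cite{CGZ,EVG,Esp}, and \cite{VJ} for error probabilities tending to one. Packing sets are also avoided in \cite{DW}. The method is short here because the density of $\rho_\sigma$ is affine in $f_\sigma$, so the second moment in (\ref{second}) is explicit. It replaces the intermediate Theorems 3.9 and 3.11 of \cite{RS}. The individual lower rates in Section 3.4 of \cite{RS} concern a different notion of rate and are not treated here.
\end{rem}

\end{document}
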